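# The Optimal Approximation Factor for Entity Resolution Using an Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In entity resolution with an oracle, records are grouped by asking whether pairs of them match, and noisy similarity scores guide the choice of questions. Firmani, Saha and Srivastava showed that, in their edge noise model with parameters $\alpha\le n/2$ and $\beta=O(\log n)$, two standard strategies ask $O(\log^2 n)$ times the minimum number of questions. Later work yields $O(\log n)$. We determine the best possible factor. For all $\alpha\le n$ and $\beta=o(n)$ it equals
$$1+\frac{\alpha}{3(14n-\alpha)}+o(1),$$
which is at most $82/81+o(1)$ in the original range. A new polynomial-time strategy attains this factor on every clustering without knowing the parameters, and no strategy does better. For $\beta\le n^{1/4}$, a variant also achieves a constant-factor approximation for progressive recall.

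## 1. INTRODUCTION

Entity resolution (ER) groups the records of a data set according to the entity they describe. Wang et al. [13] and Vesdapunt et al. [12] model human help with this task by an *oracle* that says correctly whether two records match. Since matching is transitive, most labels can be inferred. If $n$ records describe $k$ entities, a perfectly informed strategy needs $n-k+\binom k2$ questions: a spanning tree for each entity, and one question for each two entities.

A real strategy sees only noisy scores. Firmani, Saha and Srivastava [6] introduced the *edge noise model* for such scores, with noise rates $\alpha/n$ for matching pairs and $\beta/n$ for non-matching pairs. Their main theorems give an $O(\log^2 n)$ approximation factor for the strategies of [13, 12] when $\alpha\le n/2$ and $\beta=O(\log n)$. Results of Mazumdar and Saha [9, 10, 11] lower the achievable factor to $O(\log n)$. We ask how many extra questions the noise really forces.

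As an illustration, take the records $(r_a)$ Mumbai, $(r_b)$ Bombay and $(r_c)$ Chennai, and suppose that all three pairs receive low scores. Asking $(r_a,r_b)$ and then $(r_a,r_c)$ resolves them. But nothing distinguishes the matching pair from the other two. With probability $1/3$ a strategy leaves it for last and pays for a third question. We show that this situation, and its analogue with two hidden pairs, accounts asymptotically for the whole worst-case cost of noise.

### 1.1 Contributions

Let $\delta=\alpha/(3(14n-\alpha))$. Thus $\delta=1/81$ for $\alpha=n/2$, and $\delta\le 1/39$ always.

First, we give a strategy $s_{\text{pair}}$ whose approximation factor is $1+\delta+O(\beta/n)$ for all $\alpha\le n$ and $\beta\le n/3$ (Theorem 1). It makes no assumption on the number or sizes of the clusters.

Second, we prove a matching lower bound for all adaptive randomized strategies, even those that know the noise distributions and the cluster sizes (Theorem 2). The optimal factor is therefore $1+\delta+O((\beta+1)/n)$.

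Third, we show that a new strategy is needed. In the model as stated in [6], both earlier strategies can lose a factor $\Omega(\log n)$ (Proposition 1).

Fourth, for $\beta\le n^{1/4}$ we add an opening phase that raises the bound of Theorem 1 by one question. At every moment, the resulting strategy trails the ideal one by $O(1)$ matching edges per cluster in expectation (Theorem 3). This gives a constant factor in expectation for progressive recall, where the guarantee stated in [6] is $O(\sqrt n)$.

### 1.2 Related Work

**Questions with scores.** Apart from [6], the closest works are those of Mazumdar and Saha. In [10] they analyze the strategies of [13, 12] for general score distributions. Substituting edge noise into their bound for node ordering gives $O(n(1+\beta)+k^2\log n)$ questions. In [9] they give a Las Vegas strategy with $O(n+k^2\log n)$ questions when the mean scores differ by a constant. In [11] they give upper and lower bounds in terms of Hellinger divergence that agree up to $O(\log n)$. To our knowledge, $O(\log n)$ is the best published factor for our setting, and the known lower bounds do not address the leading constant. Our first phase inserts nodes one at a time, as in [12], and tests a node against a whole group of scores, as in [6, 9].

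**Questions without scores.** Here $\Theta(nk)$ questions are needed in the worst case [4]. Lutz et al. [8] characterize the strategies that are optimal on average for a uniformly random partition, and they too distinguish avoidable negative questions from necessary ones. Limited adaptivity is studied in [2, 3], and oracle errors in [7]. We consider neither.

**Techniques.** Our third phase is random pivoting [1] with an early stop. The lower bound uses Yao's averaging principle [14]. Counting common neighbors is a classical way to find planted partitions (see, e.g., [5]).

### 1.3 Outline

Section 2 states the problem, and Section 3 the accounting that we use. Section 4 describes the strategies, and Section 5 contains the noise model and the analysis.

## 2. PROBLEM FORMULATION

We follow the framework of [6]. A set $V$ of $n$ nodes is partitioned into unknown clusters $c_1,\dots,c_k$, in non-increasing order of size. Of these, $k_1$ are singletons and $k'=k-k_1$ are not. The cluster of $u$ is $c(u)$. An edge $(u,v)$ is *matching* if $c(u)=c(v)$, and $E^+$ is the set of matching edges.

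Let $T$ be the set of answers received so far. A *$T$-cluster* is a connected component of the positive answers.

LEMMA 1 (Wang et al. [13]). *An edge can be inferred from $T$ if and only if its endpoints lie in one $T$-cluster, or in two $T$-clusters joined by a negative answer.*

A *strategy* sees a score $p(u,v)\in[0,1]$ for every edge. It asks non-inferable edges until none is left. Let $t_R$ be its number of questions. Exactly $t_r^*=n-k$ answers are positive, and every two clusters need a negative answer. Hence
$$t_R\ \ge\ t_R^*:=n-k+\binom k2\ \ge\ n-1 .$$

### 2.1 Progressive Recall

For $1\le t\le t_r^*$, let $E_t$ be the number of matching edges known after $t$ questions, and $F_t$ the number known after $t$ positive answers. Clearly $F_t\ge\max\{t,E_t\}$. The ideal strategy $s^*$ grows $c_1$ one node at a time, then $c_2$, and so on. We write $E_t^*$ for its value of $E_t$. The two metrics of [6] are
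$$\texttt{benefit}=\frac{\sum_{t\le t_r^*}E_t}{\sum_{t\le t_r^*}E_t^*},\qquad \texttt{benefit}^+=\frac{\sum_{t\le t_r^*}F_t}{\sum_{t\le t_r^*}E_t^*}.$$

A tree of $x$ positive answers reveals $f(x)=x(x+1)/2$ edges. We use the optimality of $s^*$, observed in [6], in the following form.

LEMMA 2. *Let $m_1\ge m_2\ge\cdots$. Among real vectors with $0\le x_i\le m_i-1$ and $\sum x_i\le t$, the sum $\sum f(x_i)$ is maximized by filling $x_1,x_2,\dots$ in order.*

PROOF. The $\ell$ largest entries of a feasible vector sum to at most $\min\{t,\sum_{i\le \ell}(m_i-1)\}$, with equality for the filled vector. So the filled vector weakly majorizes every feasible one. The claim follows because $f$ is convex and increasing. □

### 2.2 Oracle Problem

The *approximation factor* of a strategy is the supremum of $\mathsf E[t_R]/t_R^*$ over all clusterings of $V$ and all score distributions allowed by the noise model. The expectation is over the scores and the strategy's coins.

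PROBLEM 1. *Find the smallest approximation factor of any strategy under the edge noise model.*

## 3. EXCESS OF QUESTIONS

Let $X_{ij}\ge1$ be the number of questions asked between $c_i$ and $c_j$. We call $X_{ij}-1$ the *excess* of the two clusters. Then
$$t_R=t_R^*+\sum_{i<j}(X_{ij}-1). \tag{1}$$
Both our upper and our lower bound treat one pair of clusters at a time. Excess arises only from questions asked while a cluster is still fragmented.

LEMMA 3. *Suppose that two clusters consist of at most $K$ and $K'$ $T$-clusters. Then at most $KK'$ further questions are asked between them. If $K=K'=1$ and a question between them has already been asked, no further one is.*

PROOF. By Lemma 1, one negative answer between two $T$-clusters makes all edges between them inferable. □

## 4. ORACLE STRATEGIES

An edge is *high* if its score exceeds $0.1$, and *low* otherwise. Let $G$ be the graph of high edges. The method `ask`$(u,v)$ returns the label of $(u,v)$, and consults the oracle only if the label cannot be inferred.

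### 4.1 Prior Strategies

**Wang et al.** The strategy $s_{\text{wang}}$ calls `ask` on all edges, from the highest score to the lowest.

**Vesdapunt et al.** The strategy $s_{\text{vesd}}$ takes the nodes in non-increasing order of total score. For each node it calls `ask` on the edges to earlier nodes, highest score first, until an answer is positive.

### 4.2 Strategies with Small Excess

**Pairing.** Algorithm 1 maintains *blocks*, which are disjoint sets of nodes that it has joined through positive answers. Each block lies inside a $T$-cluster. For a block $B$, `ask`$(v,B)$ means `ask`$(v,u)$ for any $u\in B$.

**Algorithm 1** $s_{\text{pair}}$.

```
Phase 1 (grow)
 1: for each node v, in a fixed order independent of the scores do
 2:    a block B is a candidate if v has at least |B|/2 high edges to B
 3:    ask(v,B) for the candidates, largest first (ties: oldest first),
       until a YES
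 4:    on YES add v to B; if there is no YES, create the block {v}
Phase 2 (link)
 5: mark the first 24 nodes of each block (all, if fewer) as anchors
 6: ask(u,v) for each high edge between anchors; merge blocks on YES
Phase 3 (pair)
 7: U <- the nodes that form a block on their own
 8: while U is not empty do
 9:    draw u uniformly from U and remove it
10:    ask(u,v) for v in U, in a fresh uniformly random order, until a YES
11:    on YES remove v from U and form the block {u,v};
       if there is no YES, mark u as leftover
Phase 4 (attach)
12: list all pairs (x,B) with x leftover and B a block with |B| >= 2
13: ask(x,B) for these pairs in uniformly random order; merge on YES
Phase 5 (finish)
14: ask all edges, in any order
```

Phases 1 and 2 assemble most clusters while receiving few negative answers. Phases 3 and 4 repair the common kinds of fragmentation before larger blocks are compared in Phase 5. The strategy runs in polynomial time and does not use $k$, $\alpha$ or $\beta$.

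**Progressive pairing.** Let $d(u)$ be the degree of $u$ in $G$, and $d(u,v)$ the number of common neighbors of $u$ and $v$. An edge, high or low, is *safe* if
$$d(u,v)\ \ge\ 32\max\{1,\ d(u)/\sqrt n,\ d(v)/\sqrt n\}. \tag{2}$$

**Algorithm 2** $s_{\text{prog}}$.

```
1: for each connected component of the safe edges, largest first do
2:    fix a node u in it and ask(u,v) for its other nodes v;
      at the first NO, go to line 3
3: run Algorithm 1 from the start, keeping all answers for inference
```

## 5. ANALYSIS OF STRATEGIES

In the *edge noise model* of [6], the scores are independent and distributed as follows.

- A matching edge has a score above $0.7$ with probability $1-\alpha/n$. Otherwise its score is uniform in $[0,0.7)$.
- A non-matching edge has a score below $0.1$ with probability $1-\beta/n$. Otherwise its score is uniform in $(0.1,1]$.

The model does not prescribe the distribution of matching scores above $0.7$, or of non-matching scores below $0.1$. When both are uniform we speak of the *uniform case*. Put
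$$q=\frac{\alpha}{7n}\le\frac17,\qquad r=\frac\beta n,\qquad \delta=\frac{q}{3(2-q)}=\frac{\alpha}{3(14n-\alpha)} .$$
A matching edge is low with probability $q$, and a non-matching edge is high with probability $r$. Our upper bounds need only independence and that these probabilities are *at most* $q$ and $r$.

We use Hoeffding's inequality and two Chernoff bounds for a sum $X$ of $b$ independent indicators. If each indicator has mean at most $x\le1/2$, then
$$\Pr[X\ge b/2]\le\big(4x(1-x)\big)^{b/2}. \tag{3}$$
If $\mathsf E[X]\le\mu\le\tau$, then
$$\Pr[X\ge\tau]\le(e\mu/\tau)^\tau. \tag{4}$$

### 5.1 Minimizing Total Number of Questions

The optimal total excess turns out to be
$$\Phi=\frac q3\,k_1k'+\frac{q^2}{3}\binom{k'}2 .$$

LEMMA 4. *Every clustering has $\Phi\le\delta\, t_R^*$. A clustering with $k'=\lfloor n/(3-q)\rfloor$ clusters of size two and $n-2k'$ singletons has $\Phi\ge(1-O(1/n))\,\delta\, t_R^*$.*

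PROOF. Let $h=k_1-(1-q)k'$. Expanding both sides shows that
$$\delta\Big(k'+\binom k2\Big)-\Phi=\frac\delta2\Big(h^2+k'-k_1+q(2-q)k'\Big).$$
The right side is nonnegative. This is clear if $k_1\le k'$, and otherwise $h\ge k_1-k'\ge1$ gives $h^2\ge k_1-k'$. Since $k'\le n-k$, the first claim follows. In the second claim, $k'=n-k$ and $0\le h<3$. So the right side is $O(\delta n)$, while $t_R^*=\Omega(n^2)$. □

**Analysis of the pairing strategy.**

THEOREM 1. *Let $\alpha\le n$ and $\beta\le n/3$. On every clustering, $s_{\text{pair}}$ satisfies*
$$\mathsf E[t_R]\ \le\ t_R^*+\Phi+10^4\,r\binom k2\ \le\ \Big(1+\delta+10^4\,\frac\beta n\Big)t_R^* .$$

The proof uses three lemmas. They remain valid if some answers are known before Algorithm 1 starts, since such answers only save questions and do not change the blocks.

Let $\gamma=\sqrt{4q(1-q)}\le0.7$. A *founder* is a node that creates a block in Phase 1. Suppose that $v$ is preceded by $s\ge1$ nodes of its own cluster. If $v$ is a founder, no block of that cluster is a candidate, so more than half of the edges from $v$ to those $s$ nodes are low. By (3),
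$$\Pr[v\text{ is a founder}]\le\gamma^s , \tag{5}$$
which also holds for $s=0$.

LEMMA 5. *During Phase 1 and after Phase 2, the blocks inside a cluster depend only on the scores inside that cluster. The expected number of negative answers in these two phases is at most $10^4r\binom k2$.*

PROOF. A node joins the first candidate that belongs to its own cluster, and Phase 2 merges only along matching edges. The first claim follows by induction.

Let $M_i$ be the number of founders in $c_i$. The $M_i$ are independent, and (5) gives $\mathsf E[M_i]\le1/(1-\gamma)\le10/3$. Condition on the scores of all matching edges. This fixes the blocks throughout Phase 1, and the anchors.

Let $\lambda=\sqrt{4r(1-r)}\le\sqrt{8/9}$. A block of size $b$ outside $c(v)$ is a candidate for $v$ with probability at most $\lambda^{\max\{b,2\}}$. For $b\ge2$ this is (3), and for $b=1$ it follows from $r\le\lambda^2$.

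Suppose that $v\in c_i$ joins a block of current size $\sigma$, with $\sigma=0$ for a founder. Then $v$ is asked only against candidates of size at least $\sigma$. So it causes at most $M_j\lambda^{\max\{\sigma,2\}}$ expected questions to another cluster $c_j$. Over the nodes of one block, $\sigma$ takes the values $0,1,2,\dots$ at most once each. The nodes of $c_i$ therefore cause at most
$$M_iM_j\,\lambda^2\Big(2+\frac1{1-\lambda}\Big)\le 20\lambda^2M_iM_j\le 80\,rM_iM_j$$
expected questions to $c_j$. The same holds with $i$ and $j$ exchanged.

Phase 2 adds at most $24^2rM_iM_j$ expected questions between the two clusters. Removing the conditioning, each pair of clusters contributes at most $736\,r\,(10/3)^2<10^4r$. □

After Phase 2, let $K$ be the number of blocks of a cluster $c$. We give $c$ one of six *types*.

- S: $c$ is a singleton.
- W: $c$ is one block with at least two nodes.
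- P: $c$ consists of two blocks of one node each.
- L: $c$ consists of a block with at least two nodes and a block of one node.
- D: $c$ consists of three blocks of one node each.
- Z: any other case. This requires $|c|\ge4$.

By Lemma 5, the types and block counts of different clusters are independent.

LEMMA 6. *The following bounds hold.*

*a. If $|c|=2$, then $\Pr[\mathrm P]\le q$.*

*b. If $|c|=3$, then $\Pr[\mathrm L]\le3q^2$ and $\Pr[\mathrm D]\le q^3$.*

*c. If $|c|\ge4$, then $\Pr[\mathrm L]\le\frac47q^2$ and $\mathsf E[(K-1)\mathbf 1_{\mathrm Z}]\le\frac18q^2$.*

*Consequently $\mathsf E[K]\le1+q$. All of this also holds with the components of $G[c]$ in place of the blocks.*

PROOF. We first treat components. Parts a and b are immediate. Let $m=|c|\ge4$. Type L requires an isolated node, so $\Pr[\mathrm L]\le mq^{m-1}\le4q^3\le\frac47q^2$.

Let $N$ count the unordered splits of $c$ into two parts, each with at least two nodes, that no high edge crosses. In type Z we have $K-1\le2N$. Indeed, if $K\in\{2,3\}$, a largest component and its complement form such a split. If $K\ge4$, any two components against the rest form one, so $N\ge\frac12\binom K2$.

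For $m=4$ we have $\mathsf E[N]\le3q^4$. For $m\ge5$ we have $\mathsf E[N]\le2^{m-1}q^{2(m-2)}\le16q^6\le 3q^4$. Since $6q^4\le q^2/8$, part c follows.

Now consider blocks. Every block is connected in $G$. If $m\le24$, all nodes of $c$ are anchors, so its blocks after Phase 2 are exactly the components of $G[c]$.

If $m>24$, let $A$ be the first 24 nodes of $c$. All of them are anchors, and every block contains a founder. So $K$ is at most the number of components of $G[A]$ plus the number of founders in $c\setminus A$. The estimates above and (5) give
$$\mathsf E[K-1]\le24q^{23}+32q^6+\frac{\gamma^{24}}{1-\gamma}\le0.02\,q^2+16q^2\,\frac{0.7^{20}}{0.3}\le\frac{q^2}8 .$$
This implies both bounds in part c.

Finally, $\mathsf E[K-1]$ is at most $q$, $3q^2+2q^3$ and $(\frac47+\frac18)q^2$ in the three cases. Each of these is at most $q$. □

LEMMA 7. *Fix all scores. Let $Y$ be the number of questions asked in Phases 3–5 between two clusters, neither of type Z. Then $\mathsf E[Y]-1$ is at most the following entry.*

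| | S | W | P | L | D |
|---|---|---|---|---|---|
| **S** | 0 | 0 | 1/3 | 1/2 | 2 |
| **W** | 0 | 0 | 0 | 0 | 0 |
| **P** | 1/3 | 0 | 1/3 | 1/3 | 5 |
| **L** | 1/2 | 0 | 1/3 | 1 | 5 |
| **D** | 2 | 0 | 5 | 5 | 8 |

PROOF. Only questions between the two clusters are counted below. After Phase 3, each of them has at most one leftover node and at most one larger block. After Phase 4, each is a single block. By Lemma 3, Phase 5 asks at most one question, and only if none was asked before.

*W against any type.* Phase 3 asks no question and Phase 4 at most one. So $Y\le1$.

*S against S, and D against S, P, L or D.* These entries are $KK'-1$, by Lemma 3.

*P against S or L.* Let the first cluster be $\{u,u'\}$, and let $x$ be the only node of the second in $U$. All three nodes stay in $U$ until one of them is drawn, and each is equally likely to be first. If $x$ is first, Phase 3 asks at most two questions. Otherwise it asks at most one, because $u$ and $u'$ leave $U$ together. In Phase 4 the only relevant pair is $(x,\{u,u'\})$, and it is inferable if Phase 3 asked a question. Thus $Y\le2$ if $x$ is first, and $Y\le1$ otherwise.

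*P against P.* Let the clusters be $\{u,u'\}$ and $\{v,v'\}$, where $u$ is the first of the four nodes to be drawn. All questions of Phase 3 come from the scan of $u$, which stops at $u'$. There are two only if $u'$ comes after both $v$ and $v'$, which has probability $1/3$. Both clusters are single blocks after Phase 3. So $Y\le2$ in that case, and $Y\le1$ otherwise.

*L against S or L.* Let the first cluster be $B\cup\{y\}$, and let $x$ be the only node of the second in $U$. Phase 3 calls `ask`$(x,y)$, since neither node has a match in $U$. In Phase 4, the pair $(x,B)$ is inferable once $(y,B)$ has been handled. So it costs a question with probability at most $1/2$. If the second cluster is $B'\cup\{x\}$, the same holds for $(y,B')$. Phase 5 asks nothing. □

PROOF OF THEOREM 1. Fix two clusters with $K$ and $K'$ blocks after Phase 2, and let $Y$ count the questions between them in Phases 3–5. If the first has type Z, then $K\ge2$, and Lemma 3 gives
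$$Y-1\le KK'-1\le(K-1)(2K'-1).$$
By independence and Lemma 6, this event contributes at most
$$\tfrac18q^2(1+2q)\le\zeta:=\tfrac9{56}q^2$$
to $\mathsf E[Y-1]$. We add $\zeta$ once for each of the two clusters that has at least four nodes. For the other types, we multiply the entries of Lemma 7 by the probabilities of Lemma 6. The last column below uses $q\le1/7$.

| cluster sizes | bound on $\mathsf E[Y-1]$ | at most |
|---|---|---|
| $1,\ 1$ | $0$ | $0$ |
| $1,\ 2$ | $q/3$ | $q/3$ |
| $1,\ 3$ | $\frac32q^2+2q^3$ | $0.26\,q$ |
| $1,\ \ge4$ | $\frac27q^2+\zeta$ | $0.07\,q$ |
| $2,\ 2$ | $q^2/3$ | $q^2/3$ |
| $2,\ 3$ | $q(q^2+5q^3)$ | $0.25\,q^2$ |
| $2,\ \ge4$ | $\frac4{21}q^3+\zeta$ | $0.19\,q^2$ |
| $3,\ 3$ | $9q^4+30q^5+8q^6$ | $0.28\,q^2$ |
| $3,\ \ge4$ | $\frac47q^2(3q^2+5q^3)+\zeta$ | $0.21\,q^2$ |
| $\ge4,\ \ge4$ | $\frac{16}{49}q^4+2\zeta$ | $0.33\,q^2$ |

So a singleton and a non-singleton contribute at most $q/3$, and two non-singletons at most $q^2/3$. Phases 3–5 therefore receive at most $\binom k2+\Phi$ negative answers in expectation. Adding the $n-k$ positive answers and the bound of Lemma 5 proves the first inequality. The second follows from Lemma 4. □

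**A lower bound for all strategies.**

THEOREM 2. *Consider the uniform case, and let $k_1+2k'=n$. For every randomized strategy, even one that knows $\alpha,\beta,k_1$ and $k'$, some clustering with $k_1$ singletons and $k'$ clusters of size two has*
$$\mathsf E[t_R]\ \ge\ t_R^*+(1-r)^4\,\Phi .$$

PROOF. Draw the clustering uniformly among those with the given sizes. It suffices to prove the bound on average, with the coins of the strategy fixed.

Call a set $Q$ of three or four nodes *blind* if it is the union of two clusters and all edges inside it are low. The expected number of blind sets is
$$q(1-r)^2k_1k'+q^2(1-r)^4\binom{k'}2\ \ge\ 3(1-r)^4\Phi .$$
By (1), it is enough to show the following for each fixed $Q$: given that $Q$ is blind, its two clusters have positive excess with probability at least $1/3$.

Condition on $Q$ being blind and on the clustering of $V\setminus Q$. There are three ways to split $Q$ into two clusters of size at most two. Each edge inside $Q$ is matching in exactly one of them.

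The three splits have the same prior probability, and the same probability of making $Q$ blind. Under each of them, the conditioned scores inside $Q$ are independent and uniform in $[0,0.1)$. The labels of all other edges, and the distributions of their scores, do not depend on the split. Hence the split is still uniform after we condition on all the scores.

Now run the strategy, answering NO to edges inside $Q$ and truthfully to all others, until it has asked two edges inside $Q$. Each such NO rules out only one split, so some split is consistent with the whole run. The strategy cannot stop earlier, because under a consistent split $Q$ contains a matching edge that is not yet inferable. If the surviving split is the true one, this run is the beginning of the real execution, and it contains two negative answers between the two clusters of $Q$. This has probability at least $1/3$. □

For $\beta=0$, the bounds $t_R^*+\Phi$ of Theorems 1 and 2 coincide exactly. In general, combining them with Lemma 4 gives the following answer to Problem 1.

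COROLLARY 1. *For $\alpha\le n$ and $\beta\le n/3$, the optimal approximation factor under the edge noise model is*
$$1+\frac{\alpha}{3(14n-\alpha)}+O\Big(\frac{\beta+1}n\Big).$$
*In particular, it tends to $82/81$ for $\alpha=n/2$ and $\beta=o(n)$.*

The error term need not vanish when $\beta=\Theta(n)$. Repeat the proof of Theorem 2 with the three-node sets whose scores all lie in $(0.7,1]$. This gives an expected excess of at least $(1-\alpha/n)r^2k_1k'/27$. So for $\alpha=0$, the optimal factor is $1+\Omega(r^2)$ although $\delta=0$.

**Analysis of the prior strategies.**

PROPOSITION 1. *Under the edge noise model:*

*a. The factor of $s_{\text{wang}}$ is at most $(1+q)^2+\beta/2$.*

*b. If $n$ is a square and $\beta=o(\sqrt n)$, the factors of $s_{\text{wang}}$ and $s_{\text{vesd}}$ are at least $(2/27-o(1))\beta$.*

*c. Even in the uniform case with $\beta=0$, the factor of $s_{\text{wang}}$ is at least $1+5\delta$ for large even $n$.*

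PROOF. (a) The expected number of high non-matching edges is at most $\beta(n-1)/2\le\beta t_R^*/2$. Once all high edges are processed, the $T$-clusters are the components of the graphs $G[c_i]$. By Lemmas 3 and 6, at most $(1+q)^2\binom k2$ further negative answers follow in expectation.

(b) Take $\sqrt n$ clusters of size $\sqrt n$, so that $t_R^*\le3n/2$. Let matching scores never exceed $0.8$, as the model permits. Call a non-matching edge $(u,v)$ *lonely* if its score exceeds $0.8$, and no other edge from $u$ to $c(v)$ or from $v$ to $c(u)$ has such a score. Each non-matching edge is lonely with probability $(1-o(1))2r/9$. So there are $(1-o(1))\beta n/9$ lonely edges in expectation.

The strategy $s_{\text{wang}}$ asks all of them before its first positive answer. The strategy $s_{\text{vesd}}$ asks $(u,v)$ when it processes the later endpoint, say $v$. Indeed, every edge at $v$ with a higher score leads outside $c(u)\cup c(v)$.

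(c) Take $n/2$ clusters of size two. Among two given clusters, exactly one matching edge is low with probability $2q(1-q)$. Call it $(u,u')$, and write its score as $x/10$. The two clusters have positive excess if both $u$ and $u'$ have an edge to the other cluster with a higher score. This has probability $\int_0^1(1-x^2)^2dx=8/15$. By (1), the factor is at least $1+\frac{16}{15}q(1-q)(1-O(1/n))$. Finally, $\frac{16}{15}q(1-q)\ge5.09\,\delta$ for $q\le1/7$. □

### 5.2 Maximizing Progressive Recall

Let $j(t)\le\min\{t,k'\}$ be the number of clusters that $s^*$ touches in its first $t$ questions. Recall that $E_t$ charges a strategy for all its questions, including the negative ones.

THEOREM 3. *There is an absolute constant $\kappa$ with the following property. Let $\alpha\le n$ and $\beta\le\min\{n^{1/4},n/3\}$. On every clustering with $k<n$, the strategy $s_{\text{prog}}$ satisfies:*

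*a. $\mathsf E[t_R]\le(1+\delta+10^4\beta/n)\,t_R^*+1$.*

*b. $\mathsf E[E_t]\ge E_t^*-\kappa\, j(t)$ for all $1\le t\le t_r^*$.*

*c. $\mathsf E[F_t]\ge E_t^*/(\kappa+1)$ for all $1\le t\le t_r^*$, and hence $\mathsf E[\texttt{benefit}^+]\ge1/(\kappa+1)$.*

*d. $\mathsf E[\texttt{benefit}]\ge1-3\kappa k'/|E^+|$.*

PROOF. (a) Lines 1–2 of Algorithm 2 receive at most one negative answer, and the whole execution receives $n-k$ positive ones. The negative answers of line 3 are bounded as in Theorem 1.

(b) By enlarging $\kappa$, we may assume $\sqrt n\ge128$. Let $\mathcal A_1$ be the event that every node has at most $\sqrt n$ high non-matching edges, and that $d(u)\ge|c(u)|/2$ whenever $|c(u)|\ge\sqrt n$. By (4) and Hoeffding's inequality, $\mathcal A_1$ fails with probability at most $ne^{-\Omega(\sqrt n)}$.

We first show that safe edges are matching. For a non-matching edge $(u,v)$, put $m=\max\{|c(u)|,|c(v)|,\sqrt n\}$ and $\tau=16m/\sqrt n\ge16$. On $\mathcal A_1$, the right side of (2) is at least $\tau$. The count $d(u,v)$ is a sum of independent indicators, with mean at most $2mr+nr^2\le3mn^{-3/4}$. By (4),
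$$\Pr[d(u,v)\ge\tau]\le\Big(\frac{3e}{16}\,n^{-1/4}\Big)^{\tau}\le n^{-4}.$$
So the event $\mathcal A$, that $\mathcal A_1$ holds and all safe edges are matching, has probability $1-O(n^{-2})$.

Next we show that safe edges connect almost all of each large cluster. Let $m_i=|c_i|$, and fix a node $u_i\in c_i$. If $m_i<132$, put $R_i=m_i-1$. Otherwise, let $R_i$ count the nodes of $c_i\setminus\{u_i\}$ that share fewer than $(m_i-2)/2$ neighbors with $u_i$ in $G[c_i]$. Each third node of $c_i$ is a common neighbor independently with probability at least $36/49$. Hoeffding's inequality then gives $\mathsf E[R_i]\le m_ie^{-(m_i-2)/10}$. In both cases, $\mathsf E[m_iR_i]\le132^2$.

On $\mathcal A$, if $m_i\ge132$, the right side of (2) for an edge inside $c_i$ is at most
$$32(1+m_i/\sqrt n)\le32+m_i/4\le(m_i-2)/2 .$$
Hence, for every $i$, the safe component of $u_i$ has at least $m_i-R_i$ nodes.

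Suppose that after $t$ questions $s^*$ has joined $a_i$ nodes of $c_i$, for $i\le j(t)$. On $\mathcal A$, at most $t$ questions suffice to join $\min\{a_i,m_i-R_i\}$ nodes in the safe component of each such $u_i$. Compared with $s^*$, this loses at most $m_iR_i$ edges in $c_i$. On $\mathcal A$, lines 1–2 receive only positive answers, so they do at least as well by Lemma 2 applied to the safe components. Outside $\mathcal A$, the loss is at most $n^2$. Therefore
$$\mathsf E[E_t^*-E_t]\le\sum_{i\le j(t)}\mathsf E[m_iR_i]+n^2\,(1-\Pr[\mathcal A])\le132^2j(t)+O(1)\le\kappa\, j(t).$$

(c) Since $j(t)\le t\le F_t$ and $E_t\le F_t$, part b gives $E_t^*\le(\kappa+1)\mathsf E[F_t]$.

(d) Apply Lemma 2 to $x_i=(t/t_r^*)(m_i-1)$. Since $f(\theta x)\ge\theta^2f(x)$ for $\theta\in[0,1]$, we get $E_t^*\ge(t/t_r^*)^2|E^+|$. Thus $\sum_tE_t^*\ge t_r^*|E^+|/3$. By part b, $\sum_t\mathsf E[E_t^*-E_t]\le\kappa k't_r^*$. Dividing proves the claim. □

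In particular, the expected benefit tends to 1 whenever the average number of matching edges per non-singleton cluster tends to infinity.

## 6. CONCLUSION

Under edge noise with $\beta=o(n)$, the optimal approximation factor for the number of questions is $1+\alpha/(3(14n-\alpha))+o(1)$, and clusterings made of singletons and pairs are the hardest. For $\beta\le n^{1/4}$, one strategy attains this factor together with a constant factor for progressive recall.

The constants $10^4$ and $\kappa$ are not optimized, so the guarantees are mainly of asymptotic interest, and we have not evaluated the strategies on data. The exact factor for $\beta=\Theta(n)$ remains open, as does the best constant for progressive recall.
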